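\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{float}
\usepackage{amsmath,amsthm,amssymb}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem*{cor*}{Corollary}
\newtheorem*{prop*}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\Compare}{\mathrm{Compare}}
\newcommand{\lberr}{\mathrm{lberr}}
\newcommand{\one}{\mathbf{1}}


\begin{document}

\title{Toward a Leaderboard That Survives Leaks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Ladder leaderboard needs many samples, but it tolerates leaks: each bit that a participant learns through another channel has only an additive cost. For the randomized mechanisms that need fewer samples, the known bounds are multiplied by a power of the number of leaked bits. This article shows that no such trade-off exists. We protect the validation set with a shield of $\tilde O(\eta^{-2}+\sqrt{k}/\eta)$ extra samples. The leaderboard then reports $k$ adaptively chosen validation scores to precision $\eta$. Once the validation set is large compared with the shield, any event that has probability $\delta$ on a fresh validation set has probability at most $e\,\delta^{1-o(1)}$ on the used one, for all $\delta$ at once. Consequently, error $\epsilon$ with confidence $1-\beta$ against $b$ arbitrary leaked bits costs about $(b\ln2+\ln(1/\beta))/(2\epsilon^2)$ samples, plus a term $\tilde O(\epsilon^{-2}+\sqrt{k}/\epsilon)$ that depends on neither $b$ nor $\beta$. The first term is optimal, including its constant, and the second is optimal up to logarithms. The proof replaces differential privacy by an information inequality that remains valid after conditioning on a rare event.
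\end{abstract}

\section{Introduction}

A machine learning competition scores its submissions on a validation set and posts the results on a leaderboard. Participants read these results before they submit again, so their later models depend on the validation set, and the usual confidence bounds cease to apply. The same happens to any benchmark that stays in use for a long time.

The leaderboard is seldom the only way to learn about the data. The same examples may have been scored in an earlier competition. An organizer may publish an error analysis, and a pretrained model may have absorbed something about them. The host cannot describe such channels exactly. At best he can bound the number $b$ of bits that went through them. We call these bits a \emph{leak}.

Blum and Hardt \cite{blum} introduced the Ladder, which displays only the best score so far, and only coarsely. Zheng \cite{zheng} simplified it and analyzed one side channel, namely a participant's other accounts. With $M$ accounts and $k$ submissions, his bound for error $\epsilon$ is $O(M\epsilon^{-3}\log k)$ samples. The proof enumerates everything that the participant could have seen, and so it covers any other channel as well: a leak adds $O(b/\epsilon^2)$ samples. He argued that a mechanism of this kind is unavoidable, but also that its cost is too high for most competitions.

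Randomized mechanisms are cheaper. Differential privacy answers $k$ arbitrary adaptive queries with $\tilde O(\sqrt k/\epsilon^2)$ samples \cite{dwork,bassily},\footnote{$\tilde O$ hides powers of $\log(k/\epsilon)$ or $\log(k/\eta)$. It never hides a dependence on the leak or on the failure probability.} and Hardt's Shaky Ladder serves one account with $\tilde O(\epsilon^{-5/2})$ samples \cite{hardt}. Recently Gribelyuk, Lin, Lyu, Majid, Woodruff, Yu and Zhou \cite{gll} reached $\tilde O(\sqrt k/\epsilon+\epsilon^{-2})$ for arbitrary queries, which matches the lower bounds of \cite{hu,su}. These figures assume a constant failure probability $\beta$ and no leak. In general they are \emph{multiplied} by a power of $\ln(1/\beta)$, and enumerating the values of a leak turns this factor into a power of $b$. At constant error, $N$ samples were thus known to withstand nearly $N^2$ queries with almost no leak, or a leak of order $N$ with about $N$ queries.

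This leaves several questions. Can a participant use his submissions to amplify a small leak into a large one? If leaks must be tolerated, is the cost of the Ladder unavoidable after all? What is a validation set worth when the competition is over? For instance, can it still be used to test whether the leader is better than the runner-up, a question raised in \cite{zheng}?

We first show how much damage a leak does to every leaderboard (Section~\ref{sec:failure}). We then describe the Shielded Ladder (Section~\ref{sec:shield}) and state that it suffers essentially no more than this damage (Section~\ref{sec:complexity}). Its sample complexity is Hoeffding's bound for the leak and the confidence, \emph{plus} $\tilde O(\epsilon^{-2}+\sqrt{\min\{k,M/\epsilon\}}/\epsilon)$. In particular, at constant error, $N$ samples withstand nearly $N^2$ adaptive queries and a leak of order $N$ together, and fail with probability $e^{-\Omega(N)}$. This follows from a stronger property: every statistical guarantee for a fresh validation set continues to hold, with almost the same exponent. The proof is in Section~\ref{sec:proof}.

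The architecture of our mechanism comes from \cite{gll}: a chain of reweighted blocks, an unweighted block at one end, and coupled corrections counted by a quadratic potential. Two ingredients are new. One is an information inequality for noisy comparisons (Lemma~\ref{lem:info}), in which the rarity of an event enters additively. The other is a rule that hands a region of the data space from one block to its neighbor when reweighting stops working there. Together they remove differential privacy from the argument, and with it the multiplicative factor.

\section{Leaderboard failure}\label{sec:failure}

A \emph{leak of $b$ bits} is a random variable with values in $\{0,1\}^b$ that is given to the participant. It may depend in any way on the distribution, on all of the host's data, and on everybody's random coins, including coins not yet used. Bits that escape during the competition are covered too. They are functions of the data and the coins, and receiving them at the start can only help the participant.

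\subsection{Every leaderboard is hackable with a long leak}

One submission is enough. The leak points to a classifier whose quality the host's data happen not to reveal. This is the classical two-point argument, with the leak used to make the ambiguous case likely.

\begin{prop*}
Let $0<\epsilon<1/2$. For any leaderboard that uses $N$ samples in total, there are a binary classification problem and a participant with a $b$-bit leak whose first displayed score differs from his true accuracy by at least $\epsilon$ with probability at least
\[
\frac14\min\left\{1,\;2^b\exp\left(-\frac{2N\epsilon^2+2\epsilon\sqrt N}{1-4\epsilon^2}\right)\right\}.
\]
\end{prop*}

\begin{proof}
Draw independent uniform signs $\omega_1,\dots,\omega_{2^b}$. An example has a uniform binary label and $2^b$ binary features. Feature $j$ agrees with the label with probability $\frac12+\omega_j\epsilon$, independently of the label and of the other agreements. Let $c_j\in\{0,1\}^N$ record the agreements of feature $j$ on the host's data. Its law is a product measure $\pi_{\omega_j}$.

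Independently for each $j$, mark feature $j$ with probability $\min\{\pi_+(c_j),\pi_-(c_j)\}/\pi_{\omega_j}(c_j)$. The leak is the first marked index, or $1$ if there is none. The participant submits that feature as his classifier.

The probability of seeing a given $c_j$ and marking it does not depend on $\omega_j$. Hence, given the data and given that $j$ is the first marked index, $\omega_j$ is uniform. Any displayed number is then wrong by at least $\epsilon$ with probability at least $1/2$.

Each feature is marked with probability $\alpha=\sum_c\min\{\pi_+(c),\pi_-(c)\}$. Let $\Delta(c)$ be the number of ones in $c$ minus the number of zeros. The mean of $|\Delta|$ under the uniform law is at most $\sqrt N$, so Jensen's inequality gives
\[
\alpha=(1-4\epsilon^2)^{N/2}\,2^{-N}\sum_c e^{-|\Delta(c)|\operatorname{artanh}(2\epsilon)}
\ge(1-4\epsilon^2)^{N/2}e^{-\sqrt N\operatorname{artanh}(2\epsilon)}.
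\]
Since $-\ln(1-x)\le x/(1-x)$ and $\operatorname{artanh}x\le x/(1-x^2)$, this is at least the exponential in the statement. Some feature is marked with probability $1-(1-\alpha)^{2^b}\ge\frac12\min\{1,2^b\alpha\}$. The bound therefore holds on average over the signs, and so for one choice of them.
\end{proof}

\subsection{A private mechanism can be hackable with a short leak}

The attack above needs about $N\epsilon^2$ bits. One might hope that differential privacy rules out attacks with fewer. It does not. Rogers, Roth, Smith and Thakkar \cite{rrst} construct an $(\varepsilon,\delta)$-differentially private algorithm on $N$ bits that outputs its whole input, with high probability, once it is given a suitable summary of that input of length $O(\varepsilon^{-1}\log(1/\delta)\log N)$. One can prevent this by taking $\delta$ below $2^{-b}$. But the noise needed to answer $k$ queries privately grows as $\sqrt{k\log(1/\delta)}$ for $\log(1/\delta)$ up to order $k$ \cite{between}, so $b$ again multiplies $k$. An additive bound has to rest on some property other than privacy.

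\section{Shielded Ladder leaderboard}\label{sec:shield}

A mechanism whose answers are accurate both for the distribution and for its \emph{entire} sample needs $\Omega(\sqrt k/\epsilon^2)$ samples \cite{nsssu}. To use fewer, the host must allow part of his data to be overfitted. We call this part the \emph{shield}. It imitates the validation set and answers in its place.

\paragraph*{Notation.}
Labeled examples lie in a standard Borel space $\Z$ and follow a distribution $\D$. All functions and sets are measurable. We identify a submission with its score function $f:\Z\to[0,1]$; for a classifier, this is the indicator of a correct prediction. The host has a validation set $S=S_0$ of $n$ samples, and a shield made of $p$ blocks $S_1,\dots,S_p$ of $s$ samples each. All samples are drawn independently from $\D$. We write $P_ih$ for the average of a function $h$ over $S_i$, and $Ph$ for its mean under $\D$. Thus the validation score is $R_S(f)=P_0f$ and the true score is $R_\D(f)=Pf$. The logarithm $\log$ is binary and $\ln$ is natural.

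\paragraph*{Parameters.}
The host accepts at most $k$ submissions from at most $M$ accounts in total. He chooses a precision $\eta$ such that $1/\eta\ge2$ is an integer. Put
\[
r=1+\lceil\log(1/\eta)\rceil,\qquad B=r\min\{k,M/\eta\},\qquad
\kappa=\frac{\eta}{4p},\qquad T=(2p+1)\Bigl(kr+\frac{6\cdot2^p}{\kappa^2}\Bigr),
\]
where $p$ is the least positive integer for which $2^p\ge B\ln T$. Then put
\[
\sigma=\frac{\kappa}{\ln T},\qquad
s=\left\lceil500\left(\frac1{\kappa^2}+\frac{\sqrt B}{\kappa}\right)\ln T\right\rceil .
\]
Because $\ln T=O(p+\log(k/\eta))$, such a $p$ exists, and $p$, $r$ and $\ln T$ are all $O(\log(k/\eta))$. The shield therefore has size
\begin{equation}\label{eq:size}
ps=O\left(\left(\frac1{\eta^2}+\frac{\sqrt{\min\{k,M/\eta\}}}{\eta}\right)\log^4\frac k\eta\right).
\end{equation}
None of these parameters depends on $n$, on the leak, or on a confidence level.

\paragraph*{The mechanism.}
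The data influence the leaderboard only through the following noisy comparison with zero. $\Test(v)$ returns $0$ if $v\le-\kappa$ and returns $1$ if $v\ge\kappa$. Otherwise, using fresh coins, it returns $1$ with probability $1/(1+e^{-v/\sigma})$ and $0$ with the remaining probability.

The state consists of functions $g_1,\dots,g_p:\Z\to\mathbb R$, initially zero. We also set $g_0=0$ permanently. A point $z$ of block $i$ has weight $1+g_i(z)$. Block $i$ is used only on the region
\[
A_i=\{z\in\Z:\ |g_j(z)|<1/2\text{ for all }j\le i\}.
\]
Thus $\Z=A_0\supseteq A_1\supseteq\dots\supseteq A_p$, and we set $A_{p+1}=\emptyset$. The disagreement between two neighboring blocks is
\[
d_i(f)=P_{i-1}\bigl[\one_{A_i}(1+g_{i-1})f\bigr]-P_i\bigl[\one_{A_i}(1+g_i)f\bigr],\qquad 1\le i\le p.
\]
To estimate a score, we assign each part of the space to the last block that is still in use there:
\begin{equation}\label{eq:mu}
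\mu(f)=\sum_{i=0}^pP_i\bigl[\one_{A_i\setminus A_{i+1}}(1+g_i)f\bigr]=R_S(f)-\sum_{i=1}^pd_i(f).
\end{equation}
The second equality follows by telescoping. Algorithm~\ref{alg:compare} corrects the weights until all neighbors agree on $f$, and then compares $\mu(f)$ with a threshold. Algorithm~\ref{alg:ladder} is a Ladder that sees scores only through these comparisons.

\begin{algorithm}[h]
\caption{$\Compare(f,\theta)$\label{alg:compare}}
1. \textbf{for} $i=1,\dots,p$ and $\omega=+1,-1$ \textbf{do}

\qquad\textbf{if} $\Test(\omega d_i(f)-2\kappa)=1$ \textbf{then} make a \emph{correction at $i$}:

\qquad\qquad $u\leftarrow\omega\kappa\one_{A_i}f$

\qquad\qquad $g_i\leftarrow g_i+u$, and if $i\ge2$ also $g_{i-1}\leftarrow g_{i-1}-u/2$

\qquad\qquad Restart Step 1 with the new weights and regions

\quad\ \textbf{end for}

2. Return $\Test(\mu(f)-\theta)$

Note: the functions $g_i$ persist between calls and are shared by all accounts.
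\end{algorithm}

\begin{algorithm}[h]
\caption{Shielded Ladder\label{alg:ladder}}
Every account starts with score $0$. When an account with score $R$ submits $f$:

1. \textbf{if} $R<1$ and $\Compare(f,R+\eta)=1$ \textbf{then}

\qquad $R\leftarrow R+\eta$ and $R'\leftarrow1+\eta$

\qquad\textbf{while} $R'-R>\eta$ \textbf{do}

\qquad\qquad $\theta\leftarrow(R+R')/2$, rounded down to a multiple of $\eta$

\qquad\qquad\textbf{if} $\Compare(f,\theta)=1$ \textbf{then} $R\leftarrow\theta$ \textbf{else} $R'\leftarrow\theta$

2. Display $R$ as the score of this account
\end{algorithm}

At first $\mu(f)=P_pf$, so the last block takes all the traffic. Roughly speaking, each earlier block is exposed only when it has to correct its neighbor, and this happens less often as we move toward $S$.

The regions $A_i$ deal with leaks. A leak can name a region in which some block has no points, and no reweighting of that block can repair the omission. The corrections then push $|g_i|$ up to $1/2$ there, and the region passes to an earlier block. We will see that these regions are small enough for the earlier block to afford them. Retiring overused data points, and paying only for comparisons that return $1$, are familiar ideas in differential privacy \cite{kms,cl}. Here a region of the space is retired, and other samples take over its share of the score.

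The host needs the values of the $g_i$ only at his $n+ps$ data points, and he makes at most $T$ tests (Lemma~\ref{lem:sure}). The number of arithmetic operations is thus polynomial in $n$, $k$ and $1/\eta$.

\section{Sample complexity}\label{sec:complexity}

We regard all accounts as belonging to one participant. He may know $\D$, use random coins and compute without limit. He learns about the samples only from the leak and the leaderboard, but we let him see the outcome of every call to $\Test$, including the internal ones.

Let $f^a_t$ be the $t$-th submission of account $a$, and $R^a_t$ the score displayed after it. Following \cite{blum,zheng}, the leaderboard error is
\[
\lberr=\max_{a,t}\Bigl|R^a_t-\max_{j\le t}R_\D(f^a_j)\Bigr|.
\]
When $M=k$, each submission can use a new account. A small leaderboard error then means that all $k$ adaptive queries are answered accurately, which is the general problem of adaptive data analysis.

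\begin{thm*}
Run the Shielded Ladder with a validation set of $n>s$ samples, and put $\gamma=\sqrt{s/n}$. The following hold for every distribution $\D$, every $b\ge0$ and every participant with a leak of $b$ bits.
\begin{enumerate}
\item[(i)] The display always follows the validation set: for all $a$ and $t$,
\[
\Bigl|R^a_t-\max_{j\le t}R_S(f^a_j)\Bigr|\le2\eta .
\]
\item[(ii)] The validation set stays fresh. Let $\delta>0$, and let the participant choose, from all that he has seen, a set $\mathcal E\subseteq\Z^n$ with $\D^n(\mathcal E)\le\delta$. Then
\begin{equation}\label{eq:fresh}
\Pr\{S\in\mathcal E\}\le e\,2^b\,\delta^{1-\gamma}.
\end{equation}
\item[(iii)] In particular, for every $x>0$,
\begin{equation}\label{eq:tail}
\Pr\{\lberr\ge2\eta+x\}\le2e\,k\,2^b\exp\bigl(-2(1-\gamma)nx^2\bigr).
\end{equation}
\end{enumerate}
\end{thm*}

For a participant who receives the leak but never looks at the leaderboard, Hoeffding's inequality and a union bound give $2k\,2^b\exp(-2nx^2)$. Inequality \eqref{eq:tail} differs from this by the display precision, a factor $e$, and a factor $1-\gamma$ in the exponent. So submissions do not amplify a leak to any significant degree.

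Part (ii) is not restricted to averages. Suppose that the host picks the two leading models from the display and applies to $S$ any test of level $\delta$ for the hypothesis that the first is no better than the second. Take $\mathcal E$ to be the rejection region if that hypothesis is true, and empty otherwise. The probability of a false rejection is at most $e\,2^b\delta^{1-\gamma}$, with no factor for the number of submissions. Guarantees of this type are usually derived from approximate max-information \cite{holdout,rrst}. They then carry an additive failure probability, and lowering it costs samples. There is no such term in \eqref{eq:fresh}.

Now let $N^*$ be the least total number of samples with which some leaderboard ensures $\Pr\{\lberr\ge\epsilon\}\le\beta$, for all distributions and all participants with $k$ submissions, $M$ accounts and a $b$-bit leak. Write
\[
\ell=b\ln2+\ln\frac1\beta,\qquad
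H=\left(\frac1{\epsilon^2}+\frac{\sqrt{\min\{k,M/\epsilon\}}}{\epsilon}\right)\log^4\frac k\epsilon .
\]

\begin{cor*}
Let $0<\epsilon<1/2$ and $0<\beta<1/4$. For every $\xi\in(0,1/2]$ there is a constant $C_\xi$, depending only on $\xi$, such that
\[
N^*\le\frac{\ell}{2(1-\xi)^3\epsilon^2}+C_\xi H.
\]
If $\epsilon\to0$ and $\ell/(\epsilon^2H)\to\infty$, then $N^*=(1+o(1))\,\ell/(2\epsilon^2)$.
\end{cor*}

For $M=k$, the term $H$ is necessary up to logarithms even without a leak, by the lower bounds of \cite{hu,su} in the form stated in \cite{gll}. The table compares the upper bounds. It omits constants and powers of $\log(k/\epsilon)$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Mechanism & Accounts & Samples\\
\hline
Ladder \cite{blum,zheng} & any $M$ & $M\epsilon^{-3}+\ell\epsilon^{-2}$\\
Shaky Ladder \cite{hardt} & $M=1$ & $\epsilon^{-5/2}\cdot\mathrm{poly}(\ell)$\\
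Noise addition \cite{bassily} & $M=k$ & $\sqrt k\,\epsilon^{-2}\cdot\mathrm{poly}(\ell)$\\
Hierarchy of correctors \cite{gll} & $M=k$ & $(\sqrt k\,\epsilon^{-1}+\epsilon^{-2})\cdot\mathrm{poly}(\ell)$\\
Shielded Ladder & any $M$ & $\sqrt{\min\{k,M/\epsilon\}}\,\epsilon^{-1}+\ell\epsilon^{-2}$\\
\hline
\end{tabular}
\end{center}

Two cases illustrate the corollary. First, fix $\epsilon$ and let $M=k$. There is a $c>0$ such that, for large $N$, a total of $N$ samples supports $cN^2/\log^8N$ adaptive queries and a leak of $cN$ bits, with failure probability $e^{-cN}$. Second, let $\epsilon\to0$ and $M\le1/\epsilon$. As soon as $\ell$ is large compared with $\log^4(k/\epsilon)$, the whole competition needs asymptotically as many samples as a single submission does.

\section{Proof of Theorem}\label{sec:proof}

We condition on the event whose probability is to be bounded, and measure how far this moves each block from a fresh sample. Three quantities control one another. The information about a block is bounded by its exposure to tests. The exposure is bounded by the number of corrections and the size of the regions handed over. These two are in turn bounded by the information. Our choice of $s$ makes this cycle a contraction.

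\subsection{What holds on every run}

Let $N_i$ be the number of corrections at $i$, with $N_0=N_{p+1}=0$. Define
\[
\Phi=\sum_{i=1}^p2^{-i}\Phi_i,\qquad\Phi_i=P_0g_i-P_i\bigl(g_i+\tfrac12g_i^2\bigr).
\]

\begin{lem}\label{lem:sure}
On every run, $|g_i|\le1$, the regions $A_i$ never grow, and at all times
\begin{equation}\label{eq:potential}
\frac{\kappa^2}4\sum_{i=1}^p2^{-i}N_i\le\Phi .
\end{equation}
At most $B$ calls to $\Compare$ return $1$, there are at most $T$ calls to $\Test$, and part (i) of the theorem holds.
\end{lem}

\begin{proof}
The function $g_i$ changes only on $A_i$, where $|g_i|<1/2$, and by at most $\kappa\le1/4$ at a time. Hence $|g_i|\le1$. Once $|g_i(z)|\ge1/2$, this value never changes again, so no region grows.

Adding a function $h$ to $g_j$ changes $\Phi_j$ by $P_0h-P_j[(1+g_j)h]-\frac12P_jh^2$. A correction at $i\ge2$ adds $u$ to $g_i$ and $-u/2$ to $g_{i-1}$. The two terms with $P_0$ cancel in $\Phi$, which changes by
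\[
2^{-i}\Bigl(\omega\kappa\,d_i(f)-\tfrac12P_iu^2-\tfrac14P_{i-1}u^2\Bigr).
\]
For $i=1$ the same formula holds without the last term, because $g_0=0$. The test returned $1$, so $\omega d_i(f)>\kappa$. Also $u^2\le\kappa^2$. The change is thus at least $2^{-i}\kappa^2/4$. As $\Phi$ starts at $0$, this proves \eqref{eq:potential}. Each $\Phi_i$ is at most $3/2$, so there are at most $6\cdot2^p/\kappa^2$ corrections in total.

A submission causes at most $r$ calls to $\Compare$. If any of them returns $1$, the score of the account rises by at least $\eta$, which can happen for at most $\min\{k,M/\eta\}$ submissions. So there are at most $kr$ calls, and at most $B$ of them return $1$. Each pass through Step~1 ends with a correction or with Step~2, after at most $2p+1$ tests altogether. This gives the bound $T$.

When Step~2 is reached, all $2p$ tests of the last pass have returned $0$. Hence $|d_i(f)|<3\kappa$ for all $i$, and $|\mu(f)-R_S(f)|<3p\kappa$ by \eqref{eq:mu}. Since $(3p+1)\kappa\le\eta$,
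\[
\Compare(f,\theta)=1\ \Rightarrow\ R_S(f)>\theta-\eta,\qquad
\Compare(f,\theta)=0\ \Rightarrow\ R_S(f)<\theta+\eta .
\]
A displayed score $R>0$ is a threshold that some submission of the account has passed, so the best validation score of the account is at least $R-\eta$. This is trivial for $R=0$. After a submission $f$ is processed, either $R=1$ or $f$ has failed the threshold $R+\eta$. In both cases $R_S(f)\le R+2\eta$, and $R$ never decreases. This proves (i).
\end{proof}

\subsection{Conditioning on a rare event}

Until Section~\ref{sec:end}, the participant is deterministic and has no leak. Append calls to $\Test(0)$ so that there are exactly $T$ tests. Let $v_t$ be the argument of the $t$-th test, $Y_t$ its outcome, and $Y=(Y_1,\dots,Y_T)$.

The submissions, the thresholds, the functions $g_i$ and the regions $A_i$ are determined by the earlier outcomes. Therefore
\begin{equation}\label{eq:linear}
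v_t=c_t+\sum_{i=0}^pP_iq_{t,i},
\end{equation}
where the number $c_t$ and the functions $q_{t,i}:\Z\to[-2,2]$ are determined by $Y_1,\dots,Y_{t-1}$. We read them off the definition of $d_i$ and the first expression in \eqref{eq:mu}, and take them to be zero for the appended tests.

Let $\varphi(y,v)=e^{yv/\sigma}/(1+e^{v/\sigma})$ for $y\in\{0,1\}$. As $e^{-\kappa/\sigma}=1/T$, the probability that $\Test(v)$ returns $y$ is at most $(1+1/T)\varphi(y,v)$. So the probability of a transcript $y$, given all the data, is at most $e\prod_t\varphi(y_t,v_t)$.

The set $\mathcal E$ is a function of $Y$. We may assume that $\Pr\{S\in\mathcal E\}>0$. Let $Q$ be the law of the data and the transcript conditioned on $S\in\mathcal E$, and put
\[
L=1+\ln\frac1{\Pr\{S\in\mathcal E\}}\ge1 .
\]
With respect to $\D^{n+ps}$ times counting measure, $Q$ has a density $w$ that satisfies
\begin{equation}\label{eq:density}
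w\le e^L\prod_{t=1}^T\varphi(y_t,v_t).
\end{equation}
\emph{From here on, $\E$ denotes expectation under $Q$.} Let $n_0=n$ and $n_i=s$ for $i\ge1$, and let $S_{-i}$ denote all blocks except $S_i$. The \emph{information} and the \emph{exposure} of block $i$ are
\[
K_i=\E\,\KL\bigl(Q_{S_i\mid S_{-i},Y}\,\big\|\,\D^{n_i}\bigr),\qquad
V_i=\E\sum_{t=1}^TY_t\Bigl(P_i\bigl[(q_{t,i}^+)^2\bigr]+\sup_z q_{t,i}^-(z)^2\Bigr).
\]
Here $q^+$ and $q^-$ are the positive and negative parts of $q$, and divergences use natural logarithms. Only tests that return $1$ contribute to the exposure.

\begin{lem}\label{lem:info}
For $0\le i\le p$, the information $K_i$ is finite and
\[
K_i\le L+\sqrt{\frac{2K_iV_i}{n_i\sigma^2}}.
\]
\end{lem}

The reason is that a test reveals something about the block only to the extent that its outcome is correlated with an average over the block. Such a correlation is also information about individual points, and the information about individual points adds up to at most $K_i$. This does not require the points to be independent under $Q$.

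The separate steps have precedents. Conditioning on a rare event and paying in divergence is Marton's method \cite{marton}. Information is bounded by a covariance in \cite{aminian}, and joint information is balanced against individual information in \cite{hw}. Mutual information was applied to adaptive data analysis in \cite{rz,fs}.

\begin{proof}
Fix $i$. Write $S_i=(Z_1,\dots,Z_{n_i})$, $U=S_{-i}$ and $q_t=q_{t,i}$. Let $\mathcal F_t$ be generated by $U,Y_1,\dots,Y_t$, and put
\[
a_t=Q(Y_t=1\mid\mathcal F_{t-1}),\qquad a_{t,j}=Q(Y_t=1\mid\mathcal F_{t-1},Z_j).
\]
The marginal density of $(U,Y)$ is $w_U(U)\prod_tQ(Y_t\mid\mathcal F_{t-1})$, where $w_U$ is the marginal density of $U$. The quantity $K_i$ is the expected logarithm of $w$ divided by this marginal. Moreover $\E\ln w_U(U)\ge0$, since it is a divergence. By \eqref{eq:density},
\[
K_i\le L+\sum_t\E\bigl[\ln\varphi(Y_t,v_t)-\ln Q(Y_t\mid\mathcal F_{t-1})\bigr].
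\]
For $a\in[0,1]$ and real $x$ we have $ax-\ln(1+e^x)\le a\ln a+(1-a)\ln(1-a)$. Hence
\[
\ln\varphi(Y_t,v_t)\le(Y_t-a_t)\frac{v_t}\sigma+a_t\ln a_t+(1-a_t)\ln(1-a_t).
\]
The last two terms together have the same expectation as $\ln Q(Y_t\mid\mathcal F_{t-1})$. All terms of \eqref{eq:linear} other than $P_iq_t$ are $\mathcal F_{t-1}$-measurable, so their product with $Y_t-a_t$ has mean zero. We obtain
\begin{equation}\label{eq:cov}
K_i\le L+\frac1{\sigma}\sum_t\E\bigl[(Y_t-a_t)P_iq_t\bigr]
=L+\frac1{\sigma n_i}\sum_{t,j}\E\bigl[(a_{t,j}-a_t)\,q_t(Z_j)\bigr].
\end{equation}
In particular $K_i$ is finite.

Let $\kl(a'\|a)$ be the divergence between two Bernoulli laws. Its second derivative in $a'$ is at least $1/a'$, so $\kl(a'\|a)\ge(a'-a)^2/(2\max\{a,a'\})$. It follows that, for every real $q$,
\[
(a'-a)q\le\sqrt{2\,\kl(a'\|a)}\;\sqrt{a'(q^+)^2+a(q^-)^2}.
\]
Indeed, the left side is positive only when $a'>a$ and $q>0$, or when $a'<a$ and $q<0$. By the Cauchy--Schwarz inequality, the last sum in \eqref{eq:cov} is at most $\sqrt{2\Sigma_1\Sigma_2}$, where
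\[
\Sigma_1=\sum_{t,j}\E\,\kl(a_{t,j}\|a_t),\qquad
\Sigma_2=\sum_{t,j}\E\bigl[a_{t,j}\,q_t^+(Z_j)^2+a_t\,q_t^-(Z_j)^2\bigr].
\]
In $\Sigma_2$, bound $q_t^-(Z_j)$ by $\sup q_t^-$, which is $\mathcal F_{t-1}$-measurable. Then both $a_{t,j}$ and $a_t$ can be replaced by $Y_t$ without changing the expectation. Thus $\Sigma_2\le n_iV_i$.

For $\Sigma_1$, the chain rule for mutual information under $Q$ gives
\[
\Sigma_1=\sum_jI_Q(Z_j;Y\mid U)\le\sum_j\E\,\KL\bigl(Q_{Z_j\mid U,Y}\,\|\,\D\bigr)\le K_i .
\]
The first inequality adds the nonnegative terms $\E\,\KL(Q_{Z_j\mid U}\|\D)$. The second holds because the divergence of a joint law from a product measure is at least the sum of the divergences of its marginals. Substituting both bounds in \eqref{eq:cov} proves the lemma.
\end{proof}

We also need the standard passage from information to bias, as in \cite{rz}.

\begin{lem}\label{lem:bias}
If $h:\Z\to[-1,1]$ is determined by $Y$, then $\E[P_ih-Ph]\le K_i/n_i+\E\,Ph^2$.
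\end{lem}

\begin{proof}
Given $S_{-i}$ and $Y$, the function $h$ is fixed. The Donsker--Varadhan inequality gives
\[
\E[n_iP_ih\mid S_{-i},Y]\le\KL\bigl(Q_{S_i\mid S_{-i},Y}\|\D^{n_i}\bigr)+n_i\ln Pe^h .
\]
Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\ln Pe^h\le Ph+Ph^2$. Take expectations and divide by $n_i$.
\end{proof}

\subsection{Closing the cycle}

\begin{lem}\label{lem:cycle}
$(1-\gamma)K_0\le L$.
\end{lem}

\begin{proof}
Let $g_i$, $A_i$, $N_i$ and $\Phi$ take their values at the end of the run. The first three are determined by $Y$. Define the finite quantities
\[
J=\sum_{i=0}^p2^{-i}\frac{K_i}{n_i},\qquad
V=\sum_{i=0}^p2^{-i}V_i,\qquad
W=\sum_{i=1}^p2^{-i}\,\E N_i,\qquad
G=\sum_{i=1}^p2^{-i}\,\E Pg_i^2 .
\]

\emph{Information bounds the corrections and the weights.} We have
\[
\Phi_i=(P_0-P)g_i-(P_i-P)\bigl(g_i+\tfrac12g_i^2\bigr)-\tfrac12Pg_i^2 .
\]
Apply Lemma~\ref{lem:bias} to block $0$ with $h=g_i/8$. Apply it to block $i$ with $h=-(g_i+\frac12g_i^2)/18$, for which $|h|\le|g_i|/12$. This gives
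\[
\E\Phi_i\le8\frac{K_0}{n_0}+18\frac{K_i}{n_i}+\Bigl(\frac18+\frac18-\frac12\Bigr)\E Pg_i^2 .
\]
Hence $\E\Phi\le18J-G/4$, and \eqref{eq:potential} yields
\begin{equation}\label{eq:A}
\kappa^2W+G\le72J .
\end{equation}

\emph{The corrections and the weights bound the exposure.} In Step~1 of Algorithm~\ref{alg:compare}, block $i$ enters only the tests on $d_i$ and $d_{i+1}$. There $q_{t,i}$ has constant sign and absolute value at most $2$. Exactly $N_i+N_{i+1}$ of these tests return $1$.

In Step~2, the function $q_{t,i}$ takes values in $[0,2]$. It vanishes on the current region $A_{i+1}$, and therefore on the final one. At most $B$ of these tests return $1$. Writing $h_i$ for the indicator of $\Z\setminus A_{i+1}$, we get
\[
V_i\le4\,\E(N_i+N_{i+1})+4B\,\E P_ih_i .
\]
For $i=p$ we have $h_p=1$. For $i<p$, the definition of $A_{i+1}$ gives $h_i\le4\sum_{j=1}^{i+1}g_j^2$, so by Lemma~\ref{lem:bias},
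\[
\E P_ih_i\le\frac{K_i}{n_i}+2\,\E Ph_i\le\frac{K_i}{n_i}+8\sum_{j=1}^{i+1}\E Pg_j^2 .
\]
Multiply the bound on $V_i$ by $2^{-i}$ and sum over $i$. Since $\sum_{i\ge j-1}2^{-i}\le4\cdot2^{-j}$,
\[
V\le12W+4B\bigl(J+32G+2^{-p}\bigr).
\]
Put $\Gamma=\kappa^{-2}+B$. By \eqref{eq:A} and the condition $2^p\ge B\ln T$,
\[
V\le128\,\Gamma(\kappa^2W+G)+4\Gamma J+\frac4{\ln T}\le10^4\,\Gamma J+\frac4{\ln T}.
\]
The choice of $s$ ensures that $s^2\sigma^2\ge25\cdot10^4\,\Gamma$ and $s\sigma^2\ge500/\ln T$. Thus $\nu=V/(s\sigma^2)$ satisfies
\begin{equation}\label{eq:B}
\nu\le\frac{sJ}{25}+\frac1{125}.
\end{equation}

\emph{The exposure bounds the information.} Lemma~\ref{lem:info} implies $K_i\le L+K_i/2+V_i/(n_i\sigma^2)$. As $n_i\ge s$, we get $K_i\le2L+2V_i/(s\sigma^2)$, and so
\begin{equation}\label{eq:C}
sJ\le\sum_{i=0}^p2^{-i}K_i\le4L+2\nu .
\end{equation}

Substitute \eqref{eq:C} into \eqref{eq:B} and use $L\ge1$. This gives $\frac{23}{25}\nu\le\frac{21}{125}L$, hence $\nu\le L/2$. In particular $V_0\le V\le Ls\sigma^2/2$. Lemma~\ref{lem:info} for block $0$ now reads
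\[
K_0\le L+\gamma\sqrt{K_0L}.
\]
If $K_0\ge L$, the right side is at most $L+\gamma K_0$, as required. If $K_0<L$, the claim is immediate.
\end{proof}

\subsection{End of the proof}\label{sec:end}

\begin{proof}[Proof of the theorem]
Part (i) is contained in Lemma~\ref{lem:sure}.

For (ii), first take a deterministic participant without a leak. Under $Q$, the conditional law of $S$ given $S_{-0}$ and $Y$ is supported on $\mathcal E$, a set of $\D^n$-measure at most $\delta$. Its divergence from $\D^n$ is therefore at least $\ln(1/\delta)$. By Lemma~\ref{lem:cycle},
\[
(1-\gamma)\ln\frac1\delta\le1+\ln\frac1{\Pr\{S\in\mathcal E\}},
\]
which is \eqref{eq:fresh} for $b=0$. For a randomized participant, condition on his coins.

A leak is handled by enumeration, as in \cite{blum,zheng}. For each string $\lambda\in\{0,1\}^b$, consider the participant who has no leak and acts as if he had received $\lambda$. If he would name a set of measure above $\delta$, let him name the empty set. Run all $2^b$ of these participants separately, on the same data and coins. The actual run coincides with one of these runs, so a union bound gives \eqref{eq:fresh}.

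For (iii), let $\mathcal E$ be the set of all $S'\in\Z^n$ such that $|R_{S'}(f)-R_\D(f)|\ge x$ for some submitted $f$. By Hoeffding's inequality, $\D^n(\mathcal E)\le2k\exp(-2nx^2)$. If $S\notin\mathcal E$, then (i) gives $\lberr<2\eta+x$. Apply (ii) and use $(2k)^{1-\gamma}\le2k$.
\end{proof}

\begin{proof}[Proof of the corollary]
Take $1/\eta=\lceil2/(\xi\epsilon)\rceil$, $x=(1-\xi)\epsilon$ and
\[
n=\left\lceil\max\left\{\frac s{\xi^2},\ \frac{\ell+\ln(2ek)}{2(1-\xi)^3\epsilon^2}\right\}\right\rceil .
\]
Then $\gamma\le\xi$ and $2\eta+x\le\epsilon$, and the right side of \eqref{eq:tail} is at most $2^be^{-\ell}=\beta$. By \eqref{eq:size}, the total $n+ps$ obeys the stated bound.

Conversely, since $\beta<1/4$, the proposition of Section~\ref{sec:failure} implies
\[
2N^*\epsilon^2+2\epsilon\sqrt{N^*}\ge(1-4\epsilon^2)(\ell-\ln4).
\]
In the stated limit $\ell\to\infty$, so $N^*\ge(1-o(1))\ell/(2\epsilon^2)$. The upper bound matches this, because $C_\xi H=o(\ell/\epsilon^2)$ for each fixed $\xi$, and $\xi$ can be taken arbitrarily small.
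\end{proof}

\section{Discussion}

Tolerance of leaks does not force the cost $M\epsilon^{-3}$ of the Ladder. The host can pay for the two threats separately. The shield is sized for the submissions and the accounts, and the validation set for the leak and the confidence level. He need not know in advance how much will leak. If he later revises his estimate of $b$, he widens the error bars according to \eqref{eq:tail} and leaves the mechanism as it is. The validation set can also serve as the final test set: its exact scores are within $2\eta$ of what the leaderboard promised for each account's best model, and by \eqref{eq:fresh} they can still be trusted.

The result has limits. As in the theorems of \cite{blum,zheng,hardt}, participants submit functions and do not see the validation inputs. Publishing those inputs would count as a leak, usually a very long one. The state is shared, so $k$ and $M$ count the traffic of the whole competition. The constants and logarithms in \eqref{eq:size} make the shield too large for present benchmarks, and we have not tried to optimize them. We do not know how much of the factor $\log^4(k/\eta)$ is necessary, or whether the loss $\sqrt{s/n}$ in the exponent can be reduced.

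\end{document}
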